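# Sharp spectral-norm error bounds for the fixed-rank modified Nyström method with uniform sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**
The fixed-rank modified Nyström method compresses $H=\widetilde K\widetilde K^T$, where $\widetilde K\in\mathbb R^{r\times n}$ is a reduced kernel matrix, onto $l$ uniformly sampled columns and truncates the result to rank $k$. Let $\rho$ be the ratio of its spectral error to the optimal one. Li and Wu bounded $\rho$ by a quantity of order $\delta^{-1}\sqrt{n/l}$, with failure probability $2\delta$. In this paper, we determine the worst-case size of $\rho$. Our contribution is three-fold. First, we prove a gap-free theorem on truncation that involves spectral norms only. In particular, the deterministic bound of Halko, Martinsson and Tropp survives truncation to rank $k$ with no loss. Second, we show that $\rho^2-1=\mathcal O\big(\min\{r,\mu_0k(\nu+\log\frac2\delta)\}/l\big)$ with probability $1-\delta$ once $l\gtrsim\mu_0k\log(2k/\delta)$. Here $\mu_0$ is the coherence and $\nu$ is the stable rank of the discarded part of $H$. A further bound saves up to a factor $\mu_0k$ at the price of a logarithm. Third, we give a lower bound of matching order, and we find the best constant, about $1.066$, in front of $\sqrt{r/l}$.

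**Keywords** Kernel matrix · Modified Nyström method · Uniform sampling · Rank truncation · Spectral norm

## 1 Introduction

Large kernel regression problems are commonly solved through low-rank approximation. The Nyström method builds such an approximation from a few columns (Williams & Seeger, 2001). Its modified version projects the matrix onto the span of these columns from both sides (Wang & Zhang, 2013; Wang et al., 2016), and its fixed-rank version truncates the result (Anaraki & Becker, 2019). Li and Wu (2022) combined the two for face verification. Their Theorem 4.4 bounds the spectral error of the combined method under uniform sampling, and this is the theorem we improve.

Uniform sampling has been analyzed through the coherence of the leading eigenspace (Gittens, 2011; Gittens & Mahoney, 2016) and through the largest ridge leverage score (Bach, 2013; Alaoui & Mahoney, 2015). Recent work gives sharp Frobenius and trace errors for random embeddings (Epperly & Webber, 2026), additive guarantees for matrices with bounded entries (Bhattacharjee et al., 2026), and comparisons of eigenpair extraction methods (Nakatsukasa & Tang, 2026). See Epperly et al. (2026) for a survey.

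Two difficulties remain in the spectral norm. The first is truncation. The available estimates pay for it with an extra copy of the optimal error (Halko et al., 2011), a factor $\sqrt2$ (Boutsidis et al., 2014), a Frobenius norm (Gu, 2015), or a spectral gap (Saibaba, 2019). Halko et al. (2011, Sect. 9.4) observed that truncation seems less harmful than their bound indicates, and left this unexplained. The second difficulty is that coherence says nothing about the trailing eigenvectors. The relevant random sums can therefore have heavy tails, and the confidence level enters the known estimates as a multiplicative factor.

We address both difficulties. First, we analyze truncation with none of the above losses. Second, we show that the projection can ignore a few harmful columns, so the confidence level enters additively. Third, we construct matrices on which our bounds are attained. To the best of our knowledge, these results are new.

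This paper is organized as follows. Section 2 reviews the method and its known bounds. Section 3 treats truncation. Section 4 contains the main theorem, and Sect. 5 shows its sharpness. Section 6 concludes. The notation is collected in Table 1.

**Table 1** Notation

| Notation | Description |
|---|---|
| $k,\ l$ | Target rank and number of sampled columns, $k<l<r$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Spectral (or Euclidean) norm and Frobenius norm |
| $[\![A]\!]_k,\ A^\dagger$ | Rank-$k$ truncated SVD and Moore–Penrose inverse |
| $A\preceq B$ | $B-A$ is symmetric positive semidefinite (SPSD) |
| $[r],\ t_+$ | $\{1,\dots,r\}$ and $\max\{t,0\}$ |

## 2 The fixed-rank modified Nyström method and its known error bounds

Let $H\in\mathbb R^{r\times r}$ be SPSD with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. In the application, $H=\widetilde K\widetilde K^T$ and $\lambda_j=\sigma_j^2(\widetilde K)$. Write
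$$H=U_1\Lambda_1U_1^T+U_2\Lambda_2U_2^T,$$
where $U_1=[v_1,\dots,v_k]$ holds the $k$ leading eigenvectors. We put $\lambda=\lambda_{k+1}$ and assume $\lambda>0$. With $e_i$ the coordinate vectors, $u_i=U_1^Te_i$ and $b_i=\Lambda_2U_2^Te_i$ satisfy
$$\sum_{i=1}^r u_iu_i^T=I,\qquad \sum_{i=1}^r u_ib_i^T=0,\qquad \sum_{i=1}^r b_ib_i^T=\Lambda_2^2. \tag{1}$$
We use three parameters:
$$\mu_0=\frac rk\max_i\|u_i\|^2,\qquad \nu=\frac{\|\Lambda_2\|_F^2}{\lambda^2},\qquad \omega=\frac r{\lambda^2}\Big\|\sum_{i=1}^r\|b_i\|^2u_iu_i^T\Big\|.$$
The first is the coherence and the second is the stable rank of $H-[\![H]\!]_k$. The third averages the squared column norms $\|b_i\|^2$ of this matrix along the leading eigenspace. We always have $\omega\le\min\{r,\mu_0k\nu\}$, and $\omega=\nu$ if these column norms are equal.

**Algorithm 1** The fixed-rank modified Nyström method (Li & Wu, 2022, Algorithm 5)

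1. Let $S\in\mathbb R^{r\times l}$ consist of $l$ distinct columns of the identity, chosen uniformly.
2. Form $C=HS$ and the projector $P=CC^\dagger$.
3. Return $\widehat H=[\![PHP]\!]_k$.

We study $\rho=\|H-\widehat H\|/\lambda\ge1$. The relative error is then
$$\frac{\|H-\widehat H\|}{\|H\|}=\rho\,\frac{\sigma_{k+1}^2(\widetilde K)}{\sigma_1^2(\widetilde K)}.$$
For $0<\theta\le1$, let $\delta_\theta=k(e^{\theta-1}/\theta^\theta)^{l/(\mu_0k)}$, which is the value used in the proof of Li and Wu (2022, Theorem 4.4). That theorem states that, for $r<n$ and with probability at least $1-2\delta_\theta$,
$$\rho\le3+\frac2{\delta_\theta\sqrt\theta}\left(1+\sqrt{\frac{r-1}r}+\sqrt{\frac{(r-1)(n-k)}{rl}}\right). \tag{2}$$

**Remark 1** Better estimates than (2) can be assembled from the literature, and they are our real benchmarks. Theorem 9.1 of Halko et al. (2011), the sampling lemma of Gittens (2011) and the triangle inequality give
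$$\rho\le1+2\sqrt{r/(\theta l)} \tag{3}$$
with probability $1-\delta_\theta$. The Frobenius-norm analysis of column sampling (Drineas et al., 2008; Gittens & Mahoney, 2016; Wang et al., 2016), combined with the reverse Eckart–Young theorem of Gu (2015), gives $\rho^2-1=\mathcal O(\mu_0k\nu/(\delta l))$ for large $l$. Splitting the sample into groups improves this to
$$\rho^2-1=\mathcal O\big(\mu_0k\,\nu\log(2/\delta)/l\big). \tag{4}$$
Estimates based on ridge leverage scores depend instead on the worst column, through $r\max_i\|b_i\|^2/\lambda^2$.

## 3 On the truncation step in the spectral norm

In this section, $\mathscr Q\subseteq\mathbb R^r$ is an arbitrary subspace with orthogonal projector $P$. Let $\mathscr V$ be spanned by $k$ leading Ritz vectors of $H$ in $\mathscr Q$, and let $\Pi$ be its projector, so that $[\![PHP]\!]_k=\Pi H\Pi$. For $q\in\{1,2\}$ and $\tau\ge0$, consider the condition
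$$\|\Lambda_1^{q/2}U_1^Ty\|\le\tau\|U_2^Ty\|\qquad\text{for all }y\perp\mathscr Q. \tag{5}$$
It forces $\dim\mathscr Q\ge k$. Our aim is to pass from $\mathscr Q^\perp$ to the larger space $\mathscr V^\perp$. As in Davis and Kahan (1970), we use a Sylvester equation, and we estimate its solution by the following arithmetic–geometric mean inequality.

**Lemma 3.1** (Bhatia & Davis, 1993) *If $A$ and $B$ are SPSD, then $2\|A^{1/2}XB^{1/2}\|\le\|AX+XB\|$ for every $X$ of compatible size.*

**Theorem 3.2** *Assume (5), and let $f(t)=t^{q-1}(t-\lambda)_+$. Then*
$$x^Tf(H)x\le\tau^2\|x\|^2\qquad\text{for all }x\perp\mathscr V.$$

**Proof** Let $\zeta$ be the maximum of $x^Tf(H)x$ over unit vectors $x\perp\mathscr V$, and suppose that $\zeta>\tau^2$. Define $h>0$ by $f(\lambda+2h)=\zeta$, and put
$$\gamma=\lambda+2h,\qquad c=\lambda+h,\qquad d_a=\lambda_a^q+\zeta\quad(a\in[k]).$$

First, we consider vectors $y\perp\mathscr Q$. By (5),
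$$\sum_{a=1}^k d_a(v_a^Ty)^2\le\zeta\|y\|^2-(\zeta-\tau^2)\|U_2^Ty\|^2.$$
Condition (5) also shows that $U_2^Ty\ne0$ if $y\neq0$. By compactness, there is $\kappa\in(0,1)$ such that
$$\sum_{a=1}^k d_a(v_a^Ty)^2\le\kappa\zeta\|y\|^2\qquad\text{for all }y\perp\mathscr Q. \tag{6}$$

Second, we consider the discarded Ritz vectors, if there are any. Let them be the orthonormal columns of $W$. The matrix $\Theta=W^THW$ is diagonal, and its entries lie in $[0,\lambda]$ by interlacing. The columns of $F=HW-W\Theta$ are orthogonal to $\mathscr Q$.

As $f$ is convex on $[0,\infty)$, Jensen's inequality gives $f(x^THx)\le\zeta$, and so $x^THx\le\gamma$, for all unit $x\perp\mathscr V$. Hence $H'=(I-\Pi)H(I-\Pi)$ satisfies $H'^2\preceq\gamma H'$. Since $H'W=HW$, we get $\Theta^2+F^TF\preceq\gamma\Theta$. Therefore
$$F^TF\preceq\Theta(\gamma I-\Theta)\preceq2\lambda(cI-\Theta). \tag{7}$$

Let $U_+$, $\Lambda_+$ and $D_+=\mathrm{diag}(d_a)$ correspond to the indices with $\lambda_a>c$. Put
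$$A=\Lambda_+-cI,\qquad B=cI-\Theta,\qquad X=D_+^{1/2}U_+^TWB^{-1/2}.$$
From $U_+^TF=\Lambda_+U_+^TW-U_+^TW\Theta$ we obtain
$$AX+XB=D_+^{1/2}U_+^TFB^{-1/2}.$$
By (6) and (7), the right-hand side has squared norm at most $2\kappa\zeta\lambda$. Lemma 3.1 now shows that every $w$ in the range of $W$ satisfies
$$\sum_{a=1}^k d_a(\lambda_a-c)_+(v_a^Tw)^2\le\tfrac12\kappa\zeta\lambda\|w\|^2.$$
This is trivial if no $\lambda_a$ exceeds $c$. We also have $\sum_{a\le k}\lambda_a(v_a^Tw)^2\le w^THw\le\lambda\|w\|^2$. Combining the two inequalities yields
$$\sum_{a=1}^k\alpha_a(v_a^Tw)^2\le\frac{1+\kappa}2\,\zeta\|w\|^2,\qquad \alpha_a=\frac{d_a(\lambda_a-c)_+}\lambda+\frac{\zeta\lambda_a}{2\lambda}. \tag{8}$$

Third, we prove that
$$f(\lambda_a)\big(\alpha_a^{-1}+d_a^{-1}\big)\le1,\qquad a\in[k]. \tag{9}$$
Write $t=\lambda_a$, $\Delta=t-\lambda\ge0$ and $s=\zeta/t^{q-1}=2h(\gamma/t)^{q-1}$. Then $d_a=t^{q-1}(t+s)$, and (9) is equivalent to $\alpha_a/d_a\ge\Delta/(\lambda+s)$. Notice that
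$$\frac{\alpha_a}{d_a}=\frac{(\Delta-h)_+}\lambda+\frac{st}{2\lambda(t+s)}\ge\frac{(\Delta-h)_+}\lambda+\frac s{2(\lambda+s)}.$$
So it suffices to show that
$$\frac{\Delta-s/2}{\lambda+s}\le\frac{(\Delta-h)_+}\lambda. \tag{10}$$
This is clear if $s\ge2h$. Otherwise $q=2$ and $t>\gamma$, so that $\Delta>2h$ and $s\ge2h\lambda/t$. The left-hand side of (10) decreases in $s$, so it is at most $(\Delta t-h\lambda)/(\lambda(t+2h))$. Then (10) follows from
$$(\Delta-h)(t+2h)-(\Delta t-h\lambda)=h(\Delta-2h)>0.$$

Finally, take a unit vector $x\perp\mathscr V$ that attains $\zeta$. Write $x=w+y$, with $w$ in the range of $W$ and $y\perp\mathscr Q$. By (9) and the Cauchy–Schwarz inequality, followed by (6) and (8),
$$\zeta=\sum_{a=1}^kf(\lambda_a)(v_a^Tw+v_a^Ty)^2\le\sum_{a=1}^k\big[\alpha_a(v_a^Tw)^2+d_a(v_a^Ty)^2\big]\le\frac{1+\kappa}2\,\zeta.$$
This contradiction completes the proof. □

We apply the theorem to the two-sided approximation. Define
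$$c_*=\max_{0\le s\le1}\tfrac12\sqrt{1-s^2}\,\big(s+\sqrt{4-3s^2}\big)\approx1.066.$$

**Corollary 3.3** *If (5) holds with $q=2$, then*
$$\|H-[\![PHP]\!]_k\|\le\min\big\{\sqrt{\lambda^2+2\tau^2},\ c_*\tau+2\lambda\big\}.$$

**Proof** Let $M$ be SPSD and let $R$ be an orthogonal projector. For a unit vector $x$ with $Rx=0$, put $m_1=x^TMx$ and $m_2=\|Mx\|^2$. If $p$ is a unit vector in the range of $R$, then $(p^TMx)^2\le m_2-m_1^2$. On the plane spanned by $p$ and $x$, the form $M-RMR$ has diagonal entries $0,m_1$ and off-diagonal entry $p^TMx$. Therefore
$$\|M-RMR\|\le\max_x\chi(x),\qquad \chi=\tfrac12\Big(m_1+\sqrt{4m_2-3m_1^2}\Big). \tag{11}$$

First, take $M=H$ and $R=\Pi$. Since $H(H-\lambda I)\preceq f(H)$, Theorem 3.2 gives $m_2\le\lambda m_1+\tau^2$. Thus
$$\chi^2=\chi m_1+m_2-m_1^2\le\tfrac14(\chi+\lambda)^2+\tau^2\le\tfrac12(\chi^2+\lambda^2)+\tau^2,$$
which is the first bound.

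Second, take $M=H_1=U_1\Lambda_1U_1^T$ and $R=P$. Write $m_1=s\sqrt{m_2}$ with $0\le s\le\|U_1^Tx\|$. By (5), $m_2\le\tau^2(1-s^2)$, so (11) gives $\|H_1-PH_1P\|\le c_*\tau$. For $H_2=H-H_1$, both $H_2$ and $PH_2P$ lie between $0$ and $\lambda I$, so $\|H_2-PH_2P\|\le\lambda$. By interlacing, $\|PHP-[\![PHP]\!]_k\|\le\lambda$. Adding the three estimates gives the second bound. □

The case $q=1$ applies to the truncated randomized SVD.

**Corollary 3.4** *Let $A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$ be an SVD split after the $k$-th singular value, with $\Sigma_2\ne0$. Let $\Omega$ be any test matrix, put $\Omega_j=V_j^T\Omega$, and let $P$ project onto the range of $A\Omega$. If $\Omega_1$ has full row rank, then*
$$\|A-[\![PA]\!]_k\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|^2.$$

**Proof** Take $H=AA^T$, so that $[\![PA]\!]_k=\Pi A$. If $y^TA\Omega=0$, multiplication by $\Omega_1^\dagger$ gives $y^TU_1\Sigma_1=-y^TU_2\Sigma_2\Omega_2\Omega_1^\dagger$. Hence (5) holds with $q=1$ and $\tau=\|\Sigma_2\Omega_2\Omega_1^\dagger\|$. By Theorem 3.2, $\|A^Tx\|^2=x^THx\le\lambda+\tau^2$ for all unit $x\perp\mathscr V$. □

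**Remark 2** The right-hand side in Corollary 3.4 is exactly the bound of Halko et al. (2011, Theorem 9.1) for the *untruncated* error $\|A-PA\|^2$. Thus every spectral-norm estimate obtained by bounding this expression holds unchanged for the rank-$k$ output. The argument of Gu (2015) gives the same inequality with $\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2$, which can be $k$ times larger. We make no such claim for the power scheme.

## 4 Probabilistic error bounds for uniform sampling

It remains to estimate $\tau$ for sampled columns. Throughout, $N=\mu_0k$. We need three known inequalities.

**Lemma 4.1**

(i) (Tropp, 2011, 2015; Gittens, 2011) *Let $i_1,\dots,i_l$ be drawn uniformly from $[r]$, with or without replacement. Then*
$$\mathbb P\Big\{\lambda_{\min}\Big(r\sum_ju_{i_j}u_{i_j}^T\Big)\le\theta l\Big\}\le\delta_\theta\le ke^{-(1-\theta)^2l/(2N)}.$$

(ii) (Bousquet, 2002) *Let $\xi_1,\dots,\xi_l$ be i.i.d., and let $Z=\sup_\psi\sum_j\psi(\xi_j)$ over a countable class with $\mathbb E\psi=0$, $\psi\le B$ and $\mathbb E\psi^2\le s^2$. With probability at least $1-e^{-x}$,*
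$$Z\le\mathbb EZ+\sqrt{2x(ls^2+2B\,\mathbb EZ)}+\tfrac13Bx\le2\,\mathbb EZ+s\sqrt{2xl}+\tfrac43Bx.$$

(iii) (Tropp, 2015, Theorem 7.7.1) *Let $X_j$ be independent symmetric matrices with $\mathbb EX_j=0$, $X_j\preceq I$ and $\sum_j\mathbb EX_j^2\preceq V$. For $t\ge\|V\|^{1/2}+1/3$,*
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big\}\le\frac{4\,\mathrm{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+t/3}\Big).$$

We can now state the main theorem.

**Theorem 4.2** *Let $\widehat H$ be the output of Algorithm 1, and let $0<\delta<1$.*

(a) *For $0<\theta\le1$, with probability at least $1-\delta_\theta$,*
$$\rho\le\min\left\{\sqrt{\frac{2r}{\theta l}-1},\ \ c_*\sqrt{\frac r{\theta l}-1}+2\right\}.$$

(b) *If $l\ge48\mu_0k\log(2k/\delta)$, then with probability at least $1-\delta$,*
$$\rho^2\le1+400\,\frac{\mu_0k\,\big(\nu+\log(2/\delta)\big)}l.$$

(c) *If $l\ge36\mu_0k\log(l/\delta)$, then with probability at least $1-\delta$,*
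$$\rho^2\le1+72\,\frac{\omega\log(l/\delta)}l.$$

**Proof** Let $y$ be orthogonal to the range of $HS$, and put $z=\Lambda_1U_1^Ty$ and $g=U_2^Ty$. Then
$$u_i^Tz+b_i^Tg=0\qquad\text{for every sampled index }i. \tag{12}$$
By Corollary 3.3, it suffices to show that (12) implies $\|z\|\le\tau\|g\|$ for a suitable $\tau$.

First, we prove (a). The vector $Hy=U_1z+U_2\Lambda_2g$ vanishes on the sample, so $z=U_1^T(I-SS^T)Hy$. By Lemma 4.1(i), $\|U_1^T(I-SS^T)\|^2\le1-\theta l/r$ with probability at least $1-\delta_\theta$. In that case
$$\|z\|^2\le(1-\theta l/r)\big(\|z\|^2+\lambda^2\|g\|^2\big),$$
and we may take $\tau^2=\lambda^2(r/(\theta l)-1)$.

For (b) and (c), draw $i_1,\dots,i_l$ independently and uniformly from $[r]$. Completing their distinct values at random to an $l$-element set produces a uniform sample. So we may assume that (12) holds for these independent indices.

Second, we prove (b). Let $\xi_j=r\,u_{i_j}b_{i_j}^T$. By (1), $\mathbb E\xi_j=0$ and $\mathbb E\|\xi_j\|_F^2\le N\nu\lambda^2$. Moreover, for every matrix $Y$,
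$$\mathbb E\langle\xi_j,Y\rangle^2=r\sum_{i=1}^r(u_i^TYb_i)^2\le N\sum_{i=1}^r\|Yb_i\|^2\le N\lambda^2\|Y\|_F^2. \tag{13}$$
Put
$$x=\log(2/\delta),\qquad A=\lambda\sqrt{lN}\,\big(4\sqrt\nu+\sqrt{2x}\big),\qquad R=3x/A,$$
and define
$$\psi_Y(\xi)=\min\{\langle\xi,Y\rangle,1\},\qquad J=\max_{\|Y\|_F\le R}\sum_{j=1}^l\psi_Y(\xi_j).$$
By (13), $\mathbb E\psi_Y^2\le N\lambda^2R^2\le9x/(2l)\le1$. Since also $\psi_Y\le\langle\cdot,Y\rangle$, we have $-1\le\mathbb E\psi_Y\le0$. Thus the centered functions $\psi_Y-\mathbb E\psi_Y$ are at most $2$, and $J$ is at most the supremum $Z$ of their sums. By continuity, this supremum may be taken over a countable set.

Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) give
$$\mathbb EZ\le2R\,\mathbb E\Big\|\sum_j\epsilon_j\xi_j\Big\|_F\le2R\lambda\sqrt{lN\nu}.$$
By Lemma 4.1(ii), $J\le RA+8x/3\le6x$ with probability at least $1-\delta/2$.

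Since $\min\{a,1\}=\min_{0\le w\le1}(wa+1-w)$, the minimax theorem yields
$$J=\min_{w\in[0,1]^l}\Big\{R\Big\|\sum_jw_j\xi_j\Big\|_F+\sum_j(1-w_j)\Big\}.$$
So, when $J\le6x$, there are weights $w_j\in[0,1]$ with
$$\Big\|\sum_jw_j\xi_j\Big\|_F\le2A,\qquad\sum_j(1-w_j)\le6x. \tag{14}$$
Apply Lemma 4.1(i) with $\theta=3/4$, which fails with probability at most $\delta/2$. When both events hold,
$$\Gamma=r\sum_jw_ju_{i_j}u_{i_j}^T\succeq\Big(\frac{3l}4-6xN\Big)I\succeq\frac{5l}8I.$$
Multiply (12) by $rw_ju_{i_j}$ and sum over $j$. This gives $\Gamma z=-\big(\sum_jw_j\xi_j\big)g$, so we may take $\tau=16A/(5l)$. As $A^2\le18\lambda^2lN(\nu+x)$, we have $2\tau^2\le400\lambda^2N(\nu+x)/l$, and (b) follows.

Third, we prove (c). We may assume $\omega>0$, since otherwise it can be replaced below by an arbitrarily small positive number. Put
$$M=\omega\lambda^2/r,\qquad \pi_i=\frac M{M+\|b_i\|^2},\qquad a_i=\sqrt{\pi_i}\begin{pmatrix}u_i\\b_i\end{pmatrix},\qquad G_0=\sum_{i=1}^ra_ia_i^T.$$
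The definition of $\omega$ gives $\sum_iu_iu_i^T/\pi_i\preceq2I$. For arbitrary $z$ and $g$, (1) and the Cauchy–Schwarz inequality then give
$$\|z\|^4=\Big(\sum_i(u_i^Tz)(u_i^Tz+b_i^Tg)\Big)^2\le2\|z\|^2\sum_i\pi_i(u_i^Tz+b_i^Tg)^2.$$
In other words,
$$G_0\succeq\mathrm{diag}(\tfrac12I_k,\,0). \tag{15}$$

Let $L=\log(l/\delta)$, which exceeds $1$ under our assumptions. Put $\eta=18rML/l$ and $G=G_0+\mathrm{diag}(0,\eta I_{r-k})$. By (15),
$$r\,a_i^TG^{-1}a_i\le2N+\frac{rM}\eta\le\frac l{9L}=:D,$$
and $D\ge4$. The matrices $Z_j=rG^{-1/2}a_{i_j}a_{i_j}^TG^{-1/2}$ have mean $\overline Z=G^{-1/2}G_0G^{-1/2}$, with $\mathrm{tr}\,\overline Z\le D$. Also $\|\overline Z\|=1$, because $G-G_0$ is SPSD and singular.

We apply Lemma 4.1(iii) to $X_j=\overline Z-Z_j$, with $V=lD\overline Z$ and $t=l/2\ge\sqrt{lD}+1/3$. The failure probability is at most $4De^{-l/(9D)}=4D\delta/l\le\delta$. Outside the failure event,
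$$G_0-\frac rl\sum_ja_{i_j}a_{i_j}^T\preceq\tfrac12G.$$
If $p=(z^T,g^T)^T$ satisfies (12), this gives $p^TG_0p\le\eta\|g\|^2$. By (15), we may take $\tau^2=2\eta=36\omega\lambda^2L/l$, which completes the proof. □

**Remark 3** We compare the theorem with the bounds of Sect. 2.

First, part (a) implies (2) under the same hypotheses, with half the failure probability. It also improves (3), and it tends to $1$ as $\theta l/r\to1$.

Second, part (b) replaces the product $\nu\log(2/\delta)$ in (4) by a sum. In particular,
$$\rho^2\le10+400\mu_0k\nu/l$$
with probability at least $1-2ke^{-l/(48\mu_0k)}$. The failure probability is exponentially small, as in (2), but neither $r$ nor $n$ appears. At this confidence level, (4) gives only $\rho^2=\mathcal O(\nu)$.

Third, part (c) is where a spectral norm in Theorem 3.2 changes the order of the result. For example, let $H$ have $k$ equal diagonal blocks of rank two. In each block, let the leading eigenvector be constant and the second be $(e_1-e_2)/\sqrt2$. Then $\omega=k$, whereas $\mu_0k\nu=k^2$ and $r\max_i\|b_i\|^2/\lambda^2=r/2$.

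**Remark 4** Obtaining sub-Gaussian deviations by removing $\mathcal O(\log(1/\delta))$ observations is an idea from robust mean estimation (Lugosi & Mendelson, 2021). So is the use of minimax duality to produce the weights (Diakonikolas et al., 2020). The last step in the proof of (c) is the usual ridge leverage argument (Bach, 2013; Alaoui & Mahoney, 2015), applied after rescaling the columns. The weights occur only in the analysis, and Algorithm 1 is unchanged.

For Gaussian kernels, $\nu$ can be eliminated.

**Corollary 4.3** *Let $\widetilde K$ have entries $\exp(-\|x_i'-x_j\|^2/(2\sigma^2))$, where all points lie in the unit ball. Put $\varepsilon=\sigma_{k+1}(\widetilde K)/\sigma_1(\widetilde K)$. If $l\ge48\mu_0k\log(2k/\delta)$, then with probability at least $1-\delta$,*
$$\frac{\|\widetilde K\widetilde K^T-\widehat H\|}{\|\widetilde K\widetilde K^T\|}\le\varepsilon^2+20\sqrt{\frac{\mu_0k}l}\Big(e^{1/\sigma^2}\varepsilon^{3/2}+\varepsilon^2\sqrt{\log(2/\delta)}\Big).$$

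**Proof** We have $\widetilde K=\Psi^T\Phi$, where the columns of $\Psi$ and $\Phi$ are unit feature vectors. Hence $\sum_j\sigma_j(\widetilde K)\le\sqrt{rn}$. All entries are at least $e^{-2/\sigma^2}$, so $\sigma_1(\widetilde K)\ge e^{-2/\sigma^2}\sqrt{rn}$. Therefore
$$\nu=\sum_{j>k}\frac{\sigma_j^4}{\sigma_{k+1}^4}\le\sum_{j>k}\frac{\sigma_j}{\sigma_{k+1}}\le\frac{e^{2/\sigma^2}}\varepsilon.$$
Insert this into Theorem 4.2(b) and take square roots. □

## 5 On the sharpness of the error bounds

Our examples reduce to a computation in a plane. Let $u,e$ be orthonormal eigenvectors with eigenvalues $t>a>0$. Suppose that $\mathscr Q$ is spanned by $tu+\tau e$ and by vectors orthogonal to this plane, and put $\tan\varphi=\tau/t$. Then $tu+\tau e$ is a Ritz vector with Ritz value
$$\vartheta=t-(t-a)\sin^2\varphi. \tag{16}$$
Its residual, after normalization, has norm $\beta=(t-a)\sin\varphi\cos\varphi$. Since $(I-P)\widehat H=0$, the error is always at least $\beta$. If the vector is retained, the error is at least
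$$\tfrac12\big(d+\sqrt{d^2+4\beta^2}\big),\qquad d=a+(t-a)\sin^2\varphi. \tag{17}$$
As $t\to\infty$, we have $\beta\to\tau$ and $d\to a$.

This situation arises for the $p\times p$ block $B(t,a)=aI+(t-a)uu^T$, where $u$ is the constant unit vector. Suppose that $1\le j<p$ of its columns are sampled. Their differences are eigenvectors with eigenvalue $a$. Their sum is a multiple of $tu+\tau e$, where $e\perp u$ is constant on the sampled indices and on the others, and
$$\tau^2=a^2(p/j-1). \tag{18}$$

**Example 1** We show that the constants $2$ and $c_*$ multiplying $\tau^2$ and $\tau$ in Corollary 3.3 are best possible. Take $k=1$ and $H=B(t,1)$ with $p=r$. Then $\mu_0=1$, and (5) holds with $q=2$ and $\tau^2=r/l-1$ for every sample.

As $t\to\infty$, the square of (17) tends to $1+2\tau^2+\mathcal O(\tau^4)$. Letting $l/r\to1$ shows that $2$ cannot be reduced.

Next, let $\sin\varphi$ be the maximizer that defines $c_*$, and take $t=\tau\cot\varphi$ with $r/l$ large. Then (17) gives
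$$\rho\ge(1-1/t)\,c_*\sqrt{r/l-1}.$$
When $l$ and $r/l$ tend to infinity, we can let $\theta\to1$ with $\delta_\theta\to0$. So Theorem 4.2(a) is asymptotically attained. Up to scaling, this $H$ is the square of the Gaussian kernel matrix of $r$ orthonormal points, for a suitable bandwidth.

We now show that parts (a) and (b) together have the optimal order.

**Theorem 5.1** *Let $N>k$ and $p$ be positive integers, and let $r=Np$. Let $\nu_0\ge2$, $0<\delta\le1/3$ and $2N\log(1/\delta)\le l\le r/4$. There is an SPSD matrix $H$ of order $r$, with $\mu_0k=N$ and $\nu\le\nu_0$, such that with probability at least $\delta$,*
$$\rho^2\ge1+\frac{\min\{r,\ N(\nu_0+\log(1/\delta))\}}{272\,l}.$$

**Proof** We use matrices with $N$ diagonal blocks of order $p$. Blocks $2,\dots,k$ equal $tuu^T$ with $t>1$, and unspecified blocks are zero. In both constructions, $\lambda=1$ and $\mu_0k=N$. If one of the first $k$ blocks is not sampled, then $\rho\ge t$, which suffices for the choices of $t$ below. So we assume that each of them is sampled.

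First, put $m=\min\{\nu_0,p\}$ and $a=\frac12\sqrt{m/p}$. Let block $1$ be $B(t,a)$ and let block $k+1$ be $uu^T$. Then $\nu\le1+m/4\le\nu_0$. With probability at least $\frac12-e^{-2}>\delta$, block $k+1$ is sampled and block $1$ receives $j\le2l/N\le p/2$ samples. In that case (18) gives
$$\tau^2\ge\frac m{8j}\ge\tau_0^2:=\frac{mN}{16l}.$$

If $\tau_0>2$, choose $t$ so large that $\beta^2\ge\frac34\tau^2$ for all possible $j$, and $t\geq\tau_0$. Then $\rho^2\ge\frac34\tau_0^2\ge1+\tau_0^2/2$.

If $\tau_0\le2$, choose $t=1+\tau_0^2/17<2$. Since $t-a\ge1/2$ and $\sin^2\varphi\ge\tau_0^2/8$, (16) gives $\vartheta<1$. All Ritz values from block $1$ are then less than $1$, so the truncation keeps blocks $2,\dots,k+1$. Hence $\rho\ge t$.

In either case,
$$\rho^2\ge1+\frac{2\tau_0^2}{17}=1+\frac{\min\{r,N\nu_0\}}{136\,l}. \tag{19}$$

Second, put $L=\log(1/\delta)$ and $h=\lfloor rL/(3l)\rfloor$. Our assumptions give $h\ge1$ and $rL/(6l)\le h\le p/6$. Mark $h$ indices of block $1$. Let $e\perp u$ be a unit vector that is constant on the marked indices and a positive constant on the others. Let block $1$ be $tuu^T+ee^T$, so that $\nu=1$.

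The sample misses all marked indices with probability at least
$$\Big(1-\frac{4h}{3r}\Big)^l\ge e^{-8hl/(3r)}\ge\delta.$$
On this event, every sampled column of block $1$ is a multiple of $tu+\tau e$, with $\tau^2=h/(p-h)$. This Ritz vector is retained, since $\dim\mathscr Q=k$. As $t\to\infty$, the square of (17) tends to a limit greater than $1+\tau^2$. So for large $t$,
$$\rho^2\ge1+\frac hp\ge1+\frac{NL}{6l}. \tag{20}$$

Finally, choose the construction with the larger bound, and use $\min\{r,N(\nu_0+L)\}\le\min\{r,N\nu_0\}+NL$. □

**Remark 5** The second construction has $\omega=N$. By (20), Theorem 4.2(c) therefore has the optimal order when $\delta\le1/l$. We have not determined the optimal logarithmic factor in part (c) for larger $\delta$. Theorem 5.1 concerns general SPSD matrices, which is the generality of Theorem 4.2. We do not claim it for every particular kernel.

## 6 Concluding remarks

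We have determined the worst-case spectral error of the fixed-rank modified Nyström method under uniform sampling. In the common range of Theorems 4.2 and 5.1, the worst value of $\rho^2-1$ at confidence $1-\delta$ has order
$$\frac{\min\{r,\ \mu_0k(\nu+\log(1/\delta))\}}l.$$
The analysis rests on two facts. Truncation can be controlled in the spectral norm without a gap, and the projection is insensitive to a few unfavorable columns. The first fact holds for arbitrary subspaces, so it also applies to other sampling and sketching schemes.

The numerical constants in Theorem 4.2(b) and (c) have not been optimized. It remains open whether $\rho^2-1=\mathcal O\big((\omega+\mu_0k\log(2k/\delta))/l\big)$ under the sampling condition of part (b).
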